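# Multiscale SVD of Invariant Measures: Entropy, Spectral Gaps and Close Returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiscale SVD estimates dimension by counting the singular values of the data in a ball of radius $r$ that are of order $r$. Its theory assumes that the data lie near planes, yet one of its oldest uses is on chaotic trajectories, whose distribution is usually fractal. We determine what it computes there.

Let $\mu$ be any ergodic measure of a $C^2$ diffeomorphism of a compact manifold in $\mathbb R^D$. As $r\to0$, an Oseledets space with nonzero exponent appears in the rescaled local covariance if and only if its Ledrappier–Young partial dimension is positive. Suppose also that no exponent is zero and that the $k$ exponents with positive partial dimension are simple. Then, in probability, exactly $k$ singular values are of order $r$, the others are $o(r)$, and the principal subspace converges to the sum of those $k$ Oseledets lines. The same holds for a point and the first $k$ returns of its own orbit, observed with errors of size $o(r)$.

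No mixing, absolute continuity or uniform hyperbolicity is assumed. The results are asymptotic and give no rates. An example shows that simplicity cannot be dropped from the gap theorem.

## 1 Introduction

Little, Maggioni and Rosasco [1] study the covariance of a probability measure restricted to a ball, as a function of the radius. They assume that $k$ singular values are comparable to the radius and that the rest are much smaller. They prove that this gap survives noise and can be seen with about $k\log k$ independent samples in the ball. Among their motivations are data that do not lie on smooth manifolds, and the problem of counting the degrees of freedom of a dynamical system from its trajectories.

For chaotic systems, neither the gap nor the independence is given. An invariant measure typically has non-integer dimension, and the samples come from one deterministic orbit. Local SVD has nevertheless been applied to such data since [2], and the usual algorithm for Lyapunov exponents [3, 4] has to invert the same local matrices. Is there a gap? If so, what does its position count, and how many points are needed to see it?

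The answer is given by entropy. Ledrappier and Young [5] split the entropy of an ergodic measure into contributions from the individual Lyapunov exponents. Call a nonzero exponent *active* if its contribution is positive. For $C^2$ diffeomorphisms, in the limit of small radius, we prove the following.

(i) For every ergodic measure, the local covariance sees each active Oseledets space and no other space with nonzero exponent (Theorem 1).

(ii) If no exponent is zero and the $k$ active ones are simple, there is a spectral gap at position $k$. A point and $k$ of its close returns suffice to see it, and fewer cannot (Theorem 2).

(iii) Under the assumptions of (ii), local linear fits recover the active exponents, including the negative ones (Corollary 2).

Dimension theory controls the mass of a ball up to a factor $r^{o(1)}$, which says nothing about its covariance. Most of our work goes into passing from that accuracy to statements at one prescribed scale.

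## 2 Local Covariances on Invariant Sets

### 2.1 Example: an affine horseshoe

Consider a horseshoe in $[0,1]^3$ with coordinates $(u,x,y)$ and two equally likely branches $\omega\in\{0,1\}$. Each branch expands $u$ by $3$ and maps
$$(x,y)\mapsto\Big(\frac{x+2\omega}3,\ \frac{y+4\omega}5\Big).$$
Two points whose pasts first differ $n$ steps back differ by about $3^{-n}$ in $x$ and $5^{-n}$ in $y$. The singular values at scale $r$ are therefore of order $r$, $r$ and at most $r^{\log5/\log3}$.

Multiscale SVD reports $2$, while the dimension of the measure is $2\log2/\log3\approx1.26$. The $y$-direction is lost because every symbol can already be read from $x$. With four branches that choose the digits of $x$ and $y$ independently, all three singular values would be of order $r$.

### 2.2 The general case

In general there is no such coding. Pieces of the measure may overlap in projection, and the relevant directions depend only measurably on the point. We replace the coding by two statements about secants.

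- For an inactive exponent, one can discard a set of small measure so that no remaining secant of length at most $r$ has a component of order $r$ in that direction.
- For an active exponent, *every* set of fixed positive measure contains a secant in that direction, at *every* small scale.

## 3 Setting and Main Results

### 3.1 Notation

$B_z(r)$ is the closed Euclidean ball, and $X_{z,r}$ has law $\mu$ conditioned on it. For a positive semidefinite matrix $S$, let $\lambda_1(S)\ge\lambda_2(S)\ge\cdots$ be the square roots of its eigenvalues, followed by zeros. We write $H$ for entropy and $I$ for mutual information. Probabilities refer to a center $z$ drawn from $\mu$. Constants may depend on the system and on $D$.

### 3.2 Problem Setting

Let $\mathcal M\subset\mathbb R^D$ be a smooth compact manifold without boundary, $f$ a $C^2$ diffeomorphism of $\mathcal M$, and $\mu$ an ergodic invariant probability measure. Let $A^n(z)$ be the derivative of $f^n$ at $z$, extended by zero on the normal space.

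Let $\chi_1>\dots>\chi_p$ be the distinct Lyapunov exponents, with Oseledets spaces $E_i(z)$, and let $E_0(z)$ be the normal space. Let $\Pi_i(z)$ be the projections of the splitting $\mathbb R^D=E_0\oplus\dots\oplus E_p$.

For $\chi_i>0$, the strong unstable leaf is
$$W^i(z)=\Big\{y:\ \limsup_{n\to\infty}\tfrac1n\log|f^{-n}y-f^{-n}z|\le-\chi_i\Big\}.$$
The conditional measures of $\mu$ on these leaves have a pointwise dimension $\delta_i$. The *partial dimension* is $\gamma_i=\delta_i-\delta_{i-1}$, with $\delta_0=0$. For negative exponents it is defined through $f^{-1}$. By [5], $0\le\gamma_i\le\dim E_i$, and the entropy is
$$h=\sum_{\chi_i>0}\gamma_i\chi_i=\sum_{\chi_i<0}\gamma_i|\chi_i|.\tag{3.1}$$

**Definition 1.** A nonzero exponent $\chi_i$ is *active* if $\gamma_i>0$. Let $T(z)$ be the sum of the active Oseledets spaces, and $k=\dim T(z)$. Let $E^c(z)$ be the space of the zero exponent, possibly trivial, and $d_c=\dim E^c(z)$.

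We study two kinds of matrices, both denoted $C_r$.

- **Population covariance.** Here $C_r=\operatorname{cov}(X_{z,r})$.
- **Covariance of $m$ close returns.** We observe points $\tilde z_n$ with $|\tilde z_n-f^nz|\le\sigma(r)$, where $\sigma(r)/r\to0$. The errors are otherwise arbitrary. Put $\tau_0=0$, and let $\tau_1<\dots<\tau_m$ be the first positive times with $|\tilde z_n-\tilde z_0|\le r$. Then $C_r$ is the empirical covariance of $\tilde z_{\tau_0},\dots,\tilde z_{\tau_m}$. The number $m$ is fixed.

A *scaling limit* $(z,S)$ is a limit in distribution of $(z,r^{-2}C_r)$ along a sequence $r\to0$. Since $\|C_r\|\le r^2$, every sequence has a subsequence with a scaling limit.

### 3.3 Assumptions

Theorem 1 needs nothing further. For the gap we assume:

**(H)** No Lyapunov exponent is zero.

**(S)** Every active exponent is simple, that is, $\dim E_i=1$.

### 3.4 Main results

**Theorem 1.** *In the setting of Section 3.2, let $C_r$ be the population covariance, or the covariance of $m\ge\max(1,k+d_c)$ close returns. Every scaling limit $(z,S)$ satisfies, almost surely:*

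*(i) $\operatorname{range}S\subset T(z)\oplus E^c(z)$;*

*(ii) $\operatorname{range}S\cap E_i(z)\neq\{0\}$ for every active exponent $\chi_i$.*

**Theorem 2 (Spectral gap).** *Assume also (H), (S) and $k\ge1$. Let $C_r$ be the population covariance, or the covariance of $m\ge k$ close returns. As $r\to0$:*

*(i) $\lambda_{k+1}(C_r)/r\to0$ in probability;*

*(ii) for every $\eta>0$ there is $c>0$ such that $\mathbb P(\lambda_k(C_r)\ge cr)\ge1-\eta$ for all small $r$;*

*(iii) the span of the top $k$ eigenvectors of $C_r$ converges to $T(z)$ in probability.*

The condition $m\ge k$ is necessary, since the covariance of $m+1$ points has rank at most $m$.

*Proof of Theorem 2.* By Theorem 1, every scaling limit has $\operatorname{range}S=T(z)$ almost surely. Passing to subsequences gives (i) and (iii). If (ii) failed, there would be $r_j\to0$ with $\mathbb P(\lambda_k<r_j/j)>\eta$. A scaling limit would then have rank less than $k$ with probability at least $\eta$. ∎

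The next statement compares $k$ with the pointwise dimension $\dim\mu$, which describes the growth of the mass of balls.

**Corollary 1.** *Assume (H) and that all exponents are simple. Then $\dim\mu\le k$, with equality exactly when every $\gamma_i$ is $0$ or $1$. If $\dim\mu$ equals the Kaplan–Yorke dimension, then $k=\lceil\dim\mu\rceil$ and $T=E_1\oplus\dots\oplus E_k$.*

*Proof.* By [5, 6], $\dim\mu=\sum\gamma_i$, which gives the first claim. The Kaplan–Yorke dimension is the maximum of $\sum g_i$ over $g\in[0,1]^p$ with $\sum g_i\chi_i\ge0$. Its unique maximizer has the form $(1,\dots,1,a,0,\dots,0)$. By (3.1), $\gamma$ is feasible, so under the hypothesis it is that maximizer. ∎

Without the Kaplan–Yorke formula the two numbers can be far apart. For a product of thin affine planar horseshoes with distinct exponents, $k$ is the dimension of the phase space while $\dim\mu$ is as small as we like.

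#### 3.4.1 Technical Results

Theorem 1 rests on two propositions, proved in Sections 8 and 9.

**Proposition 1.** *Let $\chi_i\ne0$ and $\gamma_i=0$. There are sets $G_r$ with $\mu(G_r)\to1$ and*
$$\sup\{|\Pi_i(z)(y-z)|:\ y,z\in G_r,\ |y-z|\le r\}=o(r).$$

**Proposition 2.** *Let $\chi_i>0$ be active, and let $\beta>0$. There is $c>0$ with the following property. For all small $r$, every set of measure at least $\beta$ contains points $y,z$ such that, for some $v\in E_i(z)$ with $c\le|v|\le1$,*
$$\sup_{n\ge0}\big|f^{-n}y-f^{-n}z-rA^{-n}(z)v\big|=o(r).$$
*The error is uniform over the sets. In particular $y-z=rv+o(r)$.*

Negative exponents are covered by applying Proposition 2 to $f^{-1}$. The following lemma links secants to covariances.

**Lemma 1.** *For every $\eta>0$ there are sets $\Gamma_r$ of measure at least $1-\eta$ with the following property. Suppose $r\to0$, $y,z\in\Gamma_r$, $(y-z)/r\to v$ with $|v|<1$, and $r^{-2}\operatorname{cov}(X_{z,r})\to S$. Then $v\in\operatorname{range}S$.*

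*Proof.* By (10.4) and Markov's inequality there are $p_j>0$, independent of $r$, such that
$$\Gamma_r=\{z:\ \mu(B_z(r/j))\ge p_j\,\mu(B_z(2r))>0\ \text{ for all }j\ge1\}$$
has measure at least $1-\eta$. For large $j$, the balls $B_y(r/j)$ and $B_z(r/j)$ lie in $B_z(r)$, and each carries at least a fraction $p_j$ of its mass. For a unit vector $e\in\ker S$ it follows that
$$0=e^TSe\ge\tfrac12p_j^2\big(|\langle e,v\rangle|-2/j\big)_+^2 .$$
Hence $v\perp\ker S$. ∎

We use two routine facts about limits in distribution. First, $z$ has the fixed law $\mu$, so by Lusin's theorem the projections $\Pi_i(z)$ can be adjoined to any limit. Second, suppose a limit law gives mass $2\beta$ to a compact set $\mathcal K$. Then, for some $\alpha_r\to0$, the approximating variables lie within $\alpha_r$ of $\mathcal K$ with probability at least $2\beta-o(1)$.

*Proof of Theorem 1 for the population covariance.* (i) Let $\chi_i\neq0$ be inactive. By (10.4), the fraction of the mass of $B_z(r)$ outside $G_r$ tends to $0$ in mean. Proposition 1 then gives $\Pi_iS\Pi_i^T=0$. Also $\Pi_0S\Pi_0^T=0$, because $\mathcal M$ is smooth.

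(ii) Suppose that $\operatorname{range}S\cap\operatorname{range}\Pi_i=\{0\}$ on a compact set $\mathcal K$ of pairs $(\Pi_i,S)$ with probability $2\beta>0$. Take $\Gamma_r$ with $\eta=\beta/2$. The points of $\Gamma_r$ whose pair lies within $\alpha_r$ of $\mathcal K$ have measure at least $\beta$ for small $r$.

Apply Proposition 2 to this set at scale $r/2$, and pass to a subsequence. We obtain a pair $(\Pi,S)\in\mathcal K$ and a nonzero $v\in\operatorname{range}\Pi$. By Lemma 1, $v\in\operatorname{range}S$, a contradiction. ∎

## 4 The case of a single trajectory

We now prove Theorem 1 for close returns. Moving a point along an active unstable direction barely moves its earlier returns. Moving it along an active stable direction barely moves its later returns. These two facts take the place of independence.

### 4.1 Reduction to returns to a cube

Fix a scaling limit and $\eta>0$. Choose a grid of mesh $Lr$ satisfying (10.3) for $z\sim\mu$. Take $L$ so large that $B_z(2r)$ lies in the cell of $z$ with probability at least $1-\eta$. Let $F$ send each point to its first return to its own cell. This map is invertible and preserves $\mu$.

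Split each cell into $J$ pieces of diameter at most $r/2$, with $J$ independent of $r$. For small $r$, each return to the piece of $z$ is a close return. By Kac's lemma, the number of $F$-steps needed for $m$ such returns has mean at most $mJ$. Put $M=\lceil mJ/\eta\rceil$. With probability at least $1-2\eta$, the points $f^{\tau_j}z$ are then among $z,Fz,\dots,F^Mz$.

Pass to a subsequence along which the vectors $(F^jz-z)/r$, $|j|\le M$, converge in distribution, jointly with $(z,r^{-2}C_r)$ and the set of selected indices. Call the limit vectors $v_j$. Each $F^jz$ has law $\mu$, so Proposition 1 at scale $\sqrt DLr$ gives
$$v_j\in T(z)\oplus E^c(z)\quad\text{almost surely}.\tag{4.1}$$

### 4.2 Affine relations among returns

**Lemma 2.** *Let $\chi_i>0$ be active. Almost surely, if one of $v_0,\dots,v_M$ lies in the affine span of some earlier ones, then that span is parallel to a nonzero vector of $E_i(z)$. For active $\chi_i<0$, the same holds with later ones.*

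*Proof.* By time reversal, take $\chi_i>0$. The map $F$ preserves $\mu$, and $\Pi_i(F^jz)-\Pi_i(z)\to0$ in probability by Lusin's theorem. We may therefore shift indices, so that the point is $v_0=0$ and the earlier points are indexed by a fixed set $\mathcal J\subset\{-M,\dots,-1\}$.

Suppose the claim fails on a compact set $\mathcal K$ of data $(\Pi_i,(v_l)_{l\in\mathcal J})$ with probability $2\beta>0$. Since $h>0$, the measure is aperiodic, and return times tend to infinity. We can thus choose $b>0$, $\alpha_r\to0$ and $n_r\to\infty$ so that the points $z$ with all the following properties have measure at least $\beta$:

(a) the data of $z$ lie within $\alpha_r$ of $\mathcal K$;

(b) $F^lz$ is at distance more than $2br$ from the grid boundary, for $-M\le l\le0$;

(c) $f^{-n}z$ is outside the cell of $z$ for $1\le n<n_r$;

(d) $\|A^{-n}(z)|_{E_i}\|\le\alpha_r$ for $n\ge n_r$.

Proposition 2 at scale $br$ gives two such points with $y-z=rv+o(r)$, where $v\in E_i(z)$ and $bc\le|v|\le b$. By (b) they lie in the same cell. By (d), $|f^{-n}y-f^{-n}z|=o(r)$ uniformly in $n\ge n_r$.

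Consider any of the first $M$ backward returns of either point. By (c) it occurs at a time $n\ge n_r$, and by (b) the other point is then in the cell too. So the first $M$ backward return times agree, and
$$\frac{F^ly-y}r=\frac{F^lz-z}r-v+o(1),\qquad l\in\mathcal J.$$

Along a subsequence, $v$ converges to a nonzero vector, which we again call $v$. The data of $z$ and $y$ converge to elements $(\Pi,(u_l))$ and $(\Pi',(u_l-v))$ of $\mathcal K$, with $v\in\operatorname{range}\Pi$. Both affine spans contain $0$. Hence the span of the $u_l$ contains $0$ and $v$, contrary to the definition of $\mathcal K$. ∎

*Proof of Theorem 1 for close returns.* With probability at least $1-2\eta$, $S$ is the covariance of $m+1$ of the vectors $v_j$. Its range is the direction space of their affine span. So (i) follows from (4.1).

If these vectors are affinely independent, then $m\ge k+d_c$ forces the range to equal $T\oplus E^c$, and (ii) holds. Otherwise take an affine relation among them. Its last point lies in the span of earlier ones, and its first point lies in the span of later ones. Lemma 2 gives (ii) for both signs of $\chi_i$. Finally let $\eta\to0$. ∎

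## 5 An algorithm for the active exponents

Assume the hypotheses of Theorem 2, and fix $m\ge k$ and a time $n\ge1$.

1. Collect $m$ close returns. Let $u_j$ be the points $\tilde z_{\tau_j}$ minus their mean, and $u_j'$ the points $\tilde z_{\tau_j+n}$ minus their mean.
2. Let $\hat P$ project onto the eigenvectors of $C_r$ with $\lambda_j>\vartheta(r)\,r$, and put $\hat k=\operatorname{rank}\hat P$.
3. Let $\hat L_n$ minimize $\sum_j|u_j'-Lu_j|^2$ among matrices with $L=L\hat P$.

This is the method of [3, 4], restricted to the subspace found by multiscale SVD.

**Corollary 2.** *Suppose $\vartheta(r)\to0$ slowly enough, depending on the system, $m$ and the errors. Then $\hat k\to k$ and $\hat L_n\to A^n(z)P_{T(z)}$ in probability as $r\to0$, where $P_{T(z)}$ is the orthogonal projection. In the limit $r\to0$ followed by $n\to\infty$, the logarithms of the nonzero singular values of $\hat L_n$, divided by $n$, converge to the active exponents.*

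*Proof.* Theorem 2 gives $\hat k\to k$, $\hat P\to P_T$ and $u_j=\hat Pu_j+o(r)$, all in probability. By Taylor's formula, $u_j'=A^n(z)\hat Pu_j+o(r)$. Theorem 2(ii) bounds the conditioning of the least squares problem, so $\hat L_n-A^n(z)\hat P\to0$. The last claim is Oseledets' theorem on $T$. ∎

The inactive exponents leave no first-order trace in the fit. Adding to $A^n(z)$ any fixed matrix that vanishes on $T(z)$ changes the residuals by $o(r)$.

## 6 Extensions and limitations

**(i) Flows.** Let $f$ be the time-one map of a flow $g_t$ that preserves $\mu$ and is generated by a $C^2$ vector field, nonzero $\mu$-almost everywhere. Assume (S) and $d_c=1$. Then Theorem 2 holds for the population covariance, with $k+1$ and $T\oplus E^c$ in place of $k$ and $T$.

Indeed, $E^c$ is the flow direction, and $y=g_{br}z$ has law $\mu$. For small fixed $b$, Lemma 1 puts that direction in the range of every scaling limit.

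**(ii) Assumption (S) cannot be dropped.** Take an affine horseshoe with four equally likely branches $(\omega',\omega'')\in\{0,1\}^2$, extended to a diffeomorphism of a compact manifold. Each branch expands $u$ by $5$ and maps
$$(x,y)\mapsto\Big(\alpha x+\frac{2\omega'+\omega''}4,\ \beta y+\frac{\omega'}2\Big).$$
Here $(\alpha,\beta)=(\frac15,\frac16)$ if $\omega'=0$, and $(\frac16,\frac15)$ if $\omega'=1$. The negative exponent has multiplicity two.

Let $\alpha_n,\beta_n$ be the products of the factors over the $n$ most recent symbols. Let $n_x,n_y$ be the first times they fall below $r/10$, and put $t=\log(1/r)$. In probability, both times lie within $O(\sqrt t)$ of the same deterministic time. The sequence $\log(\alpha_n/\beta_n)$ is a symmetric random walk. Throughout this window, therefore, $\alpha_n/\beta_n$ tends either to $\infty$ or to $0$, each with limiting probability $\frac12$.

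In the first case, points of the support in $B_z(r)$ share $n_x-O(1)$ past symbols, so their $y$-coordinates differ by $o(r)$. The limit rank is $2$.

In the second case, flip $\omega''$ in the next past symbol after $n_x$, or flip $\omega'$ in the next past symbol after $n_y$. Both operations preserve $\mu$. Up to $o(r)$, they move $z$ by a distance comparable to $r$, along $x$ and along $y$ respectively. By Lemma 1 and Theorem 1, the limit rank is $3$.

Thus every scaling limit of the population covariance has rank $2$ with probability $\frac12$ and rank $3$ with probability $\frac12$.

**(iii) What is not proved.** We give no rate of convergence, and no almost sure limit as $r\to0$. Except for flows, we do not decide which neutral directions appear. As in [1], the sample count refers to points in the ball, and a long trajectory may be needed to collect them.

## 7 Overview of previous work

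Broomhead, Jones and King [2] used local SVD to estimate the dimension of a manifold from a time series. The finite-sample theory in [1] assumes the gap and independent samples. Its bounds are quantitative, while ours establish the gap and use one deterministic orbit.

That secants may fail to span the phase space, so that some negative exponents are lost, belongs to the heuristic picture of [3, 4]. We do not claim as new the expectation that partial dimensions govern this. Rigorous analyses of the algorithm assume some nondegeneracy of the data, such as conditions on the measure [7] or enough directions of approach [8]. The effect of rank deficiency on local linear forecasts is examined in [9].

The dimension theory of invariant measures was developed by Ledrappier and Young [5] and by Barreira, Pesin and Schmeling [6]. Ben Ovadia [10] computes the leafwise mass of exponentially eccentric tubes, and our Lemma 6 is a close relative of his formula. These results have accuracy $r^{o(1)}$. Finer descriptions of small-scale limits are known for self-affine and self-conformal examples [11–14]. We know of no published proof of the criterion in Theorem 1 for general ergodic measures, or of the general position of close returns.

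Several tools are borrowed. Deducing local structure from an entropy sum follows Hochman and Shmerkin [15], although we sum along the orbit instead of over scales. Lemma 3 is a version of the known Hölder continuity of Oseledets spaces [16]. Lemma 8 is a standard type of asymptotic expansion in stable manifold theory (compare [17]). Lemma 9 uses a recurrence argument familiar from measure rigidity [18].

## 8 Appendix: Proof of Proposition 1

By time reversal, assume $\chi_i>0$. Let $q$ be the number of distinct positive exponents. We use the constant $K$, the regular points and the partitions $\xi_j$ of Section 10.

We first show that the $E_i$-coordinate has entropy $o(t)$ over a range of scales of logarithmic length proportional to $t$. Invariance then converts this into a statement at one scale.

### 8.1 Coordinates and partitions

**Lemma 3.** *There are $\theta\in(0,1]$ and $\eta_0>0$ such that $\|\Pi_j(y)-\Pi_j(z)\|\le C\ell^4|y-z|^\theta$ for all $(\ell,\eta_0)$-regular $y,z$.*

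*Proof.* We may assume $|y-z|<1$. Let $g$ be the smaller of $1$ and the least gap between exponents, and put $\eta_0=g/6$. Take distinct $j,l\ge1$ and a unit vector $v\in E_l(y)$. Choose the sign of $n$ so that $n(\chi_j-\chi_l)\ge0$. From $A^n(z)\Pi_j(z)=\Pi_j(f^nz)A^n(z)$, regularity and (10.1), we get
$$|\Pi_j(z)v|\le\ell^3e^{-g|n|/2}+\ell^2K^{3|n|+1}|y-z|.$$
Take $|n|=\lfloor\log(1/|y-z|)/(6\log K)\rfloor$. This gives $\|\Pi_j(z)\Pi_l(y)\|\le C\ell^4|y-z|^\theta$. The same holds when one index is $0$, since $\Pi_0$ is Lipschitz. Now use
$$\Pi_j(z)-\Pi_j(y)=\Pi_j(z)(I-\Pi_j(y))-(I-\Pi_j(z))\Pi_j(y).\qquad∎$$

Put $\varepsilon=\theta/10$ and $\kappa=\varepsilon/\log K$. Let $\mathcal D_t$ be the partition into dyadic cubes with side in $(e^{-t}/2,e^{-t}]$. Translate the dyadic system once, so that its boundaries are $\mu$-null and
$$\mu\{z:\operatorname{dist}(z,\partial\mathcal D_t)\le t^{-2}e^{-t}\}\to0.\tag{8.1}$$
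Almost every translation works, since the means of these probabilities are summable over dyadic levels.

Choose $\eta_t\to0$ so slowly that the set $\Lambda_t$ of $(t,\eta_t)$-regular points has measure tending to $1$. Let $\mathcal Q=\mathcal D_{(1-2\varepsilon)t}$. In each cube of $\mathcal Q$ meeting $\Lambda_t$, choose a point $o\in\Lambda_t$ and set
$$x_j(z)=\Pi_j(o)(z-o).$$
On the other cubes set $x_j=0$.

For $\mathbf a\in[1-\varepsilon,1+\varepsilon]^p$, let $\mathcal P(\mathbf a)$ record the cube of $\mathcal Q$ and, for each $j$, the dyadic cell of $E_j(o)$ at scale $e^{-a_jt}$ that contains $x_j$. These partitions become finer as $\mathbf a$ increases. Write $\mathbf 1=(1,\dots,1)$ and $\boldsymbol\chi=(\chi_1,\dots,\chi_p)$.

Write $\mathcal A\preceq\mathcal B$ if $H(\mathcal A\mid\mathcal B)=o(t)$. This holds whenever $\mathcal A$ has $e^{O(t)}$ atoms and, after a set of measure $o(1)$ is removed, each atom of $\mathcal B$ meets at most $e^{o(t)}$ of them.

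**Lemma 4.** *(a) Let $z\in\Lambda_t$, let $y\in\mathcal M$ lie in the same cube of $\mathcal Q$, and let $|n|\le\kappa t$. Then*
$$\Pi_j(f^nz)(f^ny-f^nz)=A^n(o)\big(x_j(y)-x_j(z)\big)+O(e^{-(1+2\varepsilon)t}).\tag{8.2}$$

*(b) If $|b-1|\le\varepsilon/2$ and $|n|\le\kappa t/2$, then $f^{-n}\mathcal D_{bt}\preceq\mathcal P(b\mathbf 1+\frac nt\boldsymbol\chi)\preceq f^{-n}\mathcal D_{bt}$.*

*(c) If $l\le q$ and $\mathbf a,\mathbf a'$ agree in their first $l$ coordinates, then $\mathcal P(\mathbf a')\preceq\mathcal P(\mathbf a)\vee\xi_l$.*

*Proof.* (a) Put $\rho=e^{-(1-2\varepsilon)t}$. By (10.1), the left side equals $A^n(z)\Pi_j(z)(y-z)$ up to $e^{\varepsilon t+o(t)}\rho^2$. By Lemma 3, replacing $z$ by $o$ in the two matrices costs at most $e^{\varepsilon t+o(t)}\rho^{1+\theta}$. Both errors are at most $e^{-(1+5\varepsilon)t+o(t)}$.

(b) The map $A^n(o)$ multiplies lengths in $E_j(o)$ by $e^{n\chi_j+o(t)}$. The normal component of $f^ny-f^nz$ is $O(e^{2\varepsilon t}\rho^2)$, which is negligible. So, for $y,z\in\Lambda_t$ in one cube, (8.2) shows that
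$$|f^ny-f^nz|\le e^{-bt+o(t)}\iff|x_j(y)-x_j(z)|\le e^{-bt-n\chi_j+o(t)}\ \text{ for all }j.$$
Each atom of $f^{-n}\mathcal D_{bt}$ has diameter less than $\rho$, so it meets $O(1)$ cubes of $\mathcal Q$. Both relations follow.

(c) Remove the points outside $\Lambda_t$ and those with $C(z)>t$ in (10.2). By (8.2), each $x_j$ with $j>l$ then varies by less than $e^{-(1+\varepsilon)t}$ on each atom of $\mathcal Q\vee\xi_l$. ∎

### 8.2 Entropy along leaves

**Lemma 5.** *There is a function $\omega(b)$, tending to $0$ as $b\to0$, with the following property. If $\mathcal A$ is a countable partition and the atoms of $f^j\mathcal A$ have diameter at most $b$ for $0\le j<n$, then $H(f^{-n}\xi_l\mid\xi_l\vee\mathcal A)\le n\,\omega(b)$ for all $l\le q$.*

*Proof.* By the chain rule and invariance, the left side is $\sum_{j<n}H(f^{-1}\xi_l\mid\xi_l\vee f^j\mathcal A)$. For any $t$, each term is at most
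$$H(f^{-1}\xi_l\mid\xi_l\vee\mathcal D_t)+H(\mathcal D_t\mid f^j\mathcal A).$$
The first summand tends to $0$ as $t\to\infty$, because $H(f^{-1}\xi_l\mid\xi_l)<\infty$. For fixed $t$, the second tends to $0$ uniformly as $b\to0$, because $\partial\mathcal D_t$ is null. ∎

**Lemma 6.** *For each $l\le q$ there is $\varepsilon_l\in(0,\varepsilon/2]$ such that, for each fixed $\mathbf a$ with $\|\mathbf a-\mathbf 1\|_\infty\le\varepsilon_l$,*
$$H(\mathcal P(\mathbf a)\mid\xi_l)=t\sum_{j\le l}\gamma_ja_j+o(t).$$

*Proof.* We first treat $\mathbf a=b\mathbf 1+\frac nt\boldsymbol\chi$, as in Lemma 4(b). Write $\xi=\xi_l$ and $\mathcal D=\mathcal D_{bt}$. For $n\ge0$,
$$H(f^{-n}\mathcal D\vee f^{-n}\xi\mid\xi)=nh_l+H(\mathcal D\mid\xi),\qquad H(\mathcal D\vee f^{-n}\xi\mid\xi)=nh_l+H(f^n\mathcal D\mid\xi).$$
By Lemma 5, deleting $f^{-n}\xi$ from either left side changes it by $o(t)$. So for both signs of $n$,
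$$H(f^{-n}\mathcal D\mid\xi)=bt\,\delta_l+nh_l+o(t).$$
Since $\delta_l=\sum_{j\le l}\gamma_j$ and $h_l=\sum_{j\le l}\gamma_j\chi_j$, the formula holds for these $\mathbf a$.

For general $\mathbf a$, use induction on $l$. Let $\Phi(\mathbf a)$ be the entropy minus its claimed main term. By Lemma 4(c), up to $o(t)$ it depends only on $a_1,\dots,a_l$. This settles $l=1$.

Let $l>1$. If $\mathbf a\le\mathbf a'$ differ only in coordinates $j<l$, then
$$H(\mathcal P(\mathbf a')\mid\mathcal P(\mathbf a)\vee\xi_l)\ge H(\mathcal P(\mathbf a')\mid\mathcal P(\mathbf a)\vee\xi_{l-1})=t\sum_{j<l}\gamma_j(a_j'-a_j)+o(t).$$
So near $\mathbf 1$, $\Phi$ is nondecreasing in those coordinates, up to $o(t)$.

With $g$ as in Lemma 3, put
$$\mathbf a^\pm=a_l\mathbf 1\pm\frac{2\varepsilon_l}g(\boldsymbol\chi-\chi_l\mathbf 1).$$
Then $a_l^\pm=a_l$, and $a_j^-\le a_j\le a_j^+$ for $j<l$. For small $\varepsilon_l$, these vectors lie in all the ranges used above, and $\Phi(\mathbf a^\pm)=o(t)$ by the first part. Hence $\Phi(\mathbf a)=o(t)$. ∎

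### 8.3 Removing the conditioning

Fix $s=\min(\varepsilon_q,\kappa\chi_q)$, and let $\mathbf u$ be the indicator vector of $\{1,\dots,q\}$. The next lemma allows zero exponents.

**Lemma 7.** $\ \Theta(t):=H(\mathcal P(\mathbf 1+s\mathbf u)\mid\mathcal P(\mathbf 1))=s\,\delta_q\,t+o(t)$.

*Proof.* The lower bound follows by conditioning on $\xi_q$ and applying Lemma 6. For the upper bound we compare with a symbolic itinerary.

*Step 1: the itinerary.* Let $\ell_*$ be as in (R3), and fix a set $Y$ of positive measure on which $\ell_*\le\ell_0$. Let $R_Y$ be its return time. For small $b>0$, put $\psi=b\,(2K)^{-R_Y}/\ell_0$ on $Y$, and $\psi=b$ elsewhere. By Kac's lemma, $\log\psi$ is integrable. Let $\mathcal A$ be the partition given by (R4), and put $\mathcal A_N=\bigvee_{j=0}^Nf^{-j}\mathcal A$.

Let $y,z$ lie in one atom of $\mathcal A_N$. For every $n\le N$ from the first visit of $z$ to $Y$ onward,
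$$|f^ny-f^nz|\le b/\ell_*(f^nz).\tag{8.3}$$
To see this, start from the last visit to $Y$ at or before time $n$. Distances grow by at most $K$ per step, and $\ell_*$ by at most $2$.

*Step 2: the itinerary determines the unstable coordinates.* Put $N_0=\kappa+2/\chi_q$. We claim that, for $N\ge N_0t$,
$$\mathcal P(\mathbf 1+s\mathbf u)\preceq\mathcal D_t\vee\mathcal A_N.\tag{8.4}$$
Let $n_0=\lfloor\kappa t\rfloor$. After removing a set of measure $o(1)$, we may assume that $z\in\Lambda_t$, that $z$ visits $Y$ before $n_0$, and that $\ell_*(f^{n_0}z)\le t$. Let $y$ lie in the same atom of $\mathcal D_t\vee\mathcal A_N$. Let $v_n$ be the tangential part of $f^ny-f^nz$ at $f^nz$.

By (8.3) and (10.1), for $n_0\le n<N$ we have $v_{n+1}=A^1(f^nz)v_n$ up to an error of at most $4K^2b$ times the size of $v_n$, both measured in Lyapunov norms. So for small $b$, once the unstable part of $v_n$ dominates, it continues to dominate and grows by at least $e^{\chi_q/2}$ per step.

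By (8.3), $v_N$ has Lyapunov norm at most $1$. At time $n_0$, therefore, the unstable part is either at most $e^{-t}$ or is dominated by the center-stable part. By (8.2) the latter is at most $e^{-t+o(t)}$. Applying (8.2) again gives
$$|x_j(y)-x_j(z)|\le e^{-(1+\kappa\chi_q)t+o(t)}\qquad(j\le q).$$
The other coordinates differ by at most $e^{-t+o(t)}$. This proves (8.4).

*Step 3: counting information.* By Lemma 4(b) we also have $\mathcal P(\mathbf 1+s\mathbf u)\preceq\mathcal D_{(1+s)t}$. With (8.4), this gives, uniformly in $N\ge N_0t$,
$$I(\mathcal A_N;\mathcal D_{(1+s)t})-I(\mathcal A_N;\mathcal D_t)\ge\Theta(t)-o(t).$$
Fix $N=\lceil N_0t\rceil$, and sum this inequality over the scales $t(1+s)^{-j}\ge1$, $j\ge0$. Using the lower bound on $\Theta$ for $j\ge1$, we obtain
$$I(\mathcal A_N;\mathcal D_{(1+s)t})\ge\Theta(t)+\delta_qt-o(t).$$

On the other hand, $H(\mathcal A_N)\le Nh+o(t)$. Since $h_q=h$, Lemma 5 gives $H(\mathcal A_N\mid\xi_q)\ge N(h-\omega(b))$. Therefore
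$$I(\mathcal A_N;\mathcal D_{(1+s)t})\le I(\mathcal A_N;\xi_q)+H(\mathcal D_{(1+s)t}\mid\xi_q)\le N\omega(b)+(1+s)\delta_qt+o(t).$$
Thus $\limsup\Theta(t)/t\le s\delta_q+N_0\,\omega(b)$. Let $b\to0$. ∎

Let $\mathbf e_i$ be the $i$-th coordinate vector. By Lemma 6, refining $\mathcal P(\mathbf 1+s\mathbf e_i)$ to $\mathcal P(\mathbf 1+s\mathbf u)$ adds entropy at least $s(\delta_q-\gamma_i)t-o(t)$. Subtract this from Lemma 7 and use $\gamma_i=0$. With Lemma 4(b), we get
$$H(\mathcal P(\mathbf 1+s\mathbf e_i)\mid\mathcal D_t)=o(t).\tag{8.5}$$

### 8.4 Passing to a single scale

Define $t$ by $r=e^{-(1+s/2)t}$, and put $M=\lfloor st/(4\log K)\rfloor$. Let $\hat x$ be the center of the cell of $x_i$ at scale $e^{-(1+s)t}$. For $0\le j\le M$, put $U_j=A^j(o)\hat x$, with $U_j=0$ on cubes that miss $\Lambda_t$.

Suppose $y,z\in\Lambda_t$ lie in one cube of $\mathcal Q$, and $|f^ny-f^nz|\le r$ for some $0\le n\le M$. Put $w=\Pi_i(f^nz)(f^ny-f^nz)$. By (8.2) and (10.1),
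$$U_j(y)-U_j(z)=A^{j-n}(f^nz)\,w+O(re^{-st/4}),\qquad0\le j\le M.\tag{8.6}$$

Fix $\eta>0$, and make the following choices in order.

1. Choose $\ell$ so that the set $\mathcal R$ of $(\ell,\chi_i/2)$-regular points has measure greater than $1-\eta$.
2. Let $O_j$ be the cell containing $U_j$ in a grid of mesh $Lr$ that satisfies (10.3) for $U_j$. For $L$ large, independently of $n$ and of large $t$, the following holds with probability at least $1-\eta$:
$$\operatorname{dist}(U_j,\partial O_j)>r\big(\ell^2e^{-\chi_i(n-j)/2}+e^{-st/5}\big)\quad\text{for all }j\le n.\tag{8.7}$$
This follows by summing (10.3) over $j$.
3. Choose an integer $l$ with $\ell(\sqrt DL+1)e^{-\chi_il/2}\le\eta$.

All the $O_j$ are functions of $\mathcal P(\mathbf 1+s\mathbf e_i)$. By the chain rule and (8.5),
$$\sum_{n=0}^{M-l}H(O_{n+l}\mid\mathcal D_t,O_0,\dots,O_n)\le l\,H(O_0,\dots,O_M\mid\mathcal D_t)=o(t).$$
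Since $M$ is proportional to $t$, some term is $o(1)$. Fix such an $n$. Outside a set of measure $o(1)$, $O_{n+l}$ equals a fixed function of $(\mathcal D_t,O_0,\dots,O_n)$.

Let $G$ consist of the points of $\Lambda_t\cap f^{-n}\mathcal R$ that avoid this exceptional set, avoid the set in (8.1), and satisfy (8.7). Then $\mu(G)\ge1-2\eta-o(1)$.

Let $y,z\in G$ with $|f^ny-f^nz|\le r$. Then $|y-z|\le e^{-(1+s/4)t}$, so the two points share a cube of $\mathcal D_t$, and hence of $\mathcal Q$. Regularity gives $|w|\le\ell r$. By (8.6) and (8.7), the points share $O_0,\dots,O_n$, and therefore also $O_{n+l}$. Using (8.6) once more,
$$\ell^{-1}e^{\chi_il/2}|w|\le|A^l(f^nz)w|\le(\sqrt DL+1)\,r.$$
So $|w|\le\eta r$.

The set $f^nG$ has the same measure as $G$, and its secants of length at most $r$ have $E_i$-component at most $\eta r$. Letting $\eta\to0$ slowly proves Proposition 1. ∎

## 9 Appendix: Proof of Proposition 2

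Write $\xi=\xi_i$, and let $\mu_w$ be the conditional measure on the atom of $w$. Put $W^0(w)=\{w\}$ and $\chi_0=\infty$. We pull an atom of $\xi$ back until it has size about $r$. It is then a thin set along $E_i$, in which we find the secant.

### 9.1 A linear coordinate on the leaves

**Lemma 8.** *There is $\alpha>0$ such that, for almost every $w$ and every $w'\in W^i(w)$, there is a unique $\varphi_w(w')\in E_i(w)$ with*
$$f^{-n}w'-f^{-n}w=A^{-n}(w)\varphi_w(w')+O(e^{-(\chi_i+\alpha)n}).\tag{9.1}$$
*The implied constant depends on $w$ and $w'$. If $\varphi_w(w')=0$, then $w'\in W^{i-1}(w)$.*

*Proof.* Let $v_n$ be the left side of (9.1), and suppose $|v_n|\le e^{-\zeta n+o(n)}$ with $\zeta>0$. Write $\Pi_j(f^{-n}w)v_n=A^{-n}(w)p_n^j$ with $p_n^j\in E_j(w)$. By (10.1) and regularity,
$$|p_{n+1}^j-p_n^j|\le e^{(\chi_j-2\zeta)n+o(n)}.$$
There are three cases.

- If $\chi_j<\zeta$, then $p_n^j\to0$. Summing the tail gives $|\Pi_jv_n|\le e^{-2\zeta n+o(n)}$.
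- If $\chi_j>\zeta$, summing from $0$ gives $|\Pi_jv_n|\le e^{-\min(\chi_j,2\zeta)n+o(n)}$.
- If $\chi_j=\zeta$, then $p_n^j$ converges, with error $e^{-\zeta n+o(n)}$.

The normal component is $O(|v_n|^2)$. Taking $\zeta=\chi_i$ proves (9.1), and uniqueness is clear.

Suppose $\varphi_w(w')=0$ and $w'\notin W^{i-1}(w)$. The rate $\zeta=-\limsup\frac1n\log|v_n|$ is finite, because $f$ is bi-Lipschitz, and it lies strictly between $\chi_i$ and $\chi_{i-1}$. The first two cases then give a strictly faster rate, a contradiction. ∎

By uniqueness, $\varphi_{fw}(fw')=A^1(w)\varphi_w(w')$. Moreover, if $\sum c_l=0$, then $\sum c_l\varphi_w(w_l)=0$ exactly when $\sum c_lf^{-n}w_l=O(e^{-(\chi_i+\alpha)n})$. Thus affine relations among the values of $\varphi_w$ do not depend on the base point $w$ in the leaf.

Let $\nu_w$ be the image of $\mu_w$ under $\varphi_w$, and let $V(w)$ be the smallest affine subspace carrying it.

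**Lemma 9.** *Almost everywhere, $V(w)$ is a nonzero linear subspace, $A^1(w)V(w)=V(fw)$, and $\nu_w$ gives zero mass to every proper affine subspace of $V(w)$.*

*Proof.* The set $\varphi_w^{-1}V(w)$ does not depend on the base point in the atom, and it has full conditional measure. So it contains almost every $w$, which means $0\in V(w)$.

Since $H(f^{-1}\xi\mid\xi)<\infty$, the conditional measures of $f^{-1}\xi$ are normalized restrictions of those of $\xi$. Hence $V(fw)\subset A^1(w)V(w)$. As $\mu$ is invariant, the dimensions agree and equality holds.

If $V=\{0\}$, then $\mu_w$ is carried by one leaf of $W^{i-1}$, and hence by countably many atoms of $\xi_{i-1}$. By the density theorem this gives $\delta_i=\delta_{i-1}$, contrary to $\gamma_i>0$.

Let $\pi(w)$ be the supremum of the masses of proper affine subspaces of $V(w)$. By compactness and minimality, $\pi(w)<1$. Suppose such a subspace has positive mass, and let $Z$ be its preimage in the atom. By martingale convergence, for $\mu_w$-almost every $w'\in Z$, the conditional mass of $Z$ in the atom of $f^{-n}\xi$ at $w'$ tends to $1$. Hence $\pi(f^nw')\to1$. By Poincaré recurrence this happens only on a $\mu$-null set, which is $\mu_w$-null for almost every $w$. ∎

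### 9.2 The size of a pulled-back atom

For $n\ge0$, put $a_n(w)=\|A^{-n}(w)|_{V(w)}\|=e^{-\chi_in+o(n)}$. We need four properties, valid almost everywhere.

**(A1)** *We have $a_{n+1}(fw)\ge a_n(w)/K$, and $a_n(f^nz)\to0$.* This follows from the invariance of $V$ and from regularity.

**(A2)** *For $R\ge1$, let $J_R(z)$ be the set of $j\in\mathbb Z$ such that $A^{-j}(z)|_{E_i}$ has largest singular value at least $1/R$ and smallest singular value at most $R$. This set is finite. If $a_{n'}(w)/a_n(w)\in[1/R,R]$, then $n'-n\in J_R(f^{-n}w)$.* Finiteness holds because $\chi_i\neq0$, and the rest is the chain rule.

**(A3)** *Let $\bar a_n(w)$ be the lower median of $a_n$ under $\mu_w$. Then $a_n(w)/\bar a_n(w)$ is bounded above and away from zero, uniformly in $n$.*

To see this, choose typical points $w_l$ of the atom whose images under $\varphi_w$ span $V(w)$. For typical $w'$ in the atom, (9.1) at $w$ and at $w'$ gives
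$$a_n(w)\le C\max_l|f^{-n}w_l-f^{-n}w|\le C'a_n(w').$$
The reverse bound follows by symmetry. One pair of constants works for two thirds of the points $w'$, which controls the median.

**(A4)** *Given $\eta>0$, there are $c(w)>0$ and $n_1(w)$ with the following property. For each $n\ge n_1$, with $\mu_w$-probability greater than $1-\eta$,*
$$c\,a_n(w)\le|A^{-n}(w)\varphi_w(w')|\le a_n(w)/c,$$
*and the error in (9.1) is at most $a_n(w)/n$ at all times from $n$ on.*

Only the lower bound needs comment. If $e$ is a top right singular vector of $A^{-n}(w)|_{V(w)}$, then $|A^{-n}(w)\varphi|\ge a_n(w)|\langle e,\varphi\rangle|$. By Lemma 9 and compactness, $\nu_w\{|\langle e,\varphi\rangle|\le c\}\to0$ as $c\to0$, uniformly over unit vectors $e\in V(w)$.

### 9.3 Finding the secant

For $r<1$, let $N(z)$ be the least $n$ with $a_n(f^nz)\le r$, and put $w(z)=f^{N(z)}z$. By (A1),
$$a_{N(z)}(w(z))\in[r/K,r],\qquad N(z)\ge\frac{\log(1/r)}{\log K}.$$

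Choose $L$ with $\mu\{|J_K|>L\}\le\beta/4$. By (A2), the map $z\mapsto w(z)$ is at most $L$-to-one on $\{|J_K|\le L\}$. It is piecewise measure preserving, so for every measurable $Z$,
$$\mu\{z:\ |J_K(z)|\le L,\ w(z)\in Z\}\le L\,\mu(Z).\tag{9.2}$$

Make three more choices, all independent of $r$.

1. By (A3), choose $R$ and a set $G_1$, with complement of measure at most $\beta/(8L)$, on which $a_n/\bar a_n\in[1/R,R]$ for all $n$.
2. Choose $L'$ with $\mu\{|J_{KR^2}|>L'\}\le\beta/4$.
3. Choose $c$, $n_1$ and a set $G_2$, with complement of measure at most $\beta/(8L)$, on which (A4) holds with these constants and $\eta=\beta/(4L')$.

Let $\mu(B)\ge\beta$. By (9.2), the set
$$B'=\{z\in B:\ |J_K(z)|\le L,\ |J_{KR^2}(z)|\le L',\ w(z)\in G_1\cap G_2\}$$
has measure at least $\beta/4$. Put $Z_n=f^n(B'\cap\{N=n\})$, so that $\sum_n\mu(Z_n)\ge\beta/4$.

An atom of $\xi$ meets at most $L'$ of the sets $Z_n$. Indeed, fix $w\in Z_n$ in the atom, and let $w'\in Z_{n'}$ be another point of it. Both lie in $G_1$, so $a_{n'}(w)$ is within a factor $R^2$ of $a_{n'}(w')\in[r/K,r]$. By (A2), $n'-n\in J_{KR^2}(f^{-n}w)$, and this set has at most $L'$ elements.

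It follows that some $Z_n$ has conditional measure at least $\beta/(4L')$ in some typical atom. Take $w\in Z_n$ in that atom. For small $r$ we have $n\ge n_1$, so the atom also contains a point $w'\in Z_n$ satisfying (A4).

Put $z=f^{-n}w$, $y=f^{-n}w'$ and $v=A^{-n}(w)\varphi_w(w')/r$. Then $y,z\in B$, $v\in E_i(z)$, $c/K\le|v|\le1/c$, and
$$\sup_{j\ge0}|f^{-j}y-f^{-j}z-rA^{-j}(z)v|\le\frac rn\le\frac{r\log K}{\log(1/r)}.$$
Applying this with $cr$ in place of $r$ proves Proposition 2. ∎

## 10 Appendix: Results from smooth ergodic theory

Since $f$ is $C^2$ and $\mathcal M$ is compact, there is $K\ge e$ such that, for all $y,z\in\mathcal M$ and $n\in\mathbb Z$,
$$\begin{gathered}|f^ny-f^nz|\le K^{|n|}|y-z|,\qquad\|A^n(y)-A^n(z)\|\le K^{|n|+1}|y-z|,\\|f^ny-f^nz-A^n(z)(y-z)|\le K^{|n|+1}|y-z|^2.\end{gathered}\tag{10.1}$$

**(R1) Oseledets regularity** [19]. Call $z$ *$(\ell,\eta)$-regular* if, for all $n\in\mathbb Z$, $j\ge1$ and unit $v\in E_j(z)$,
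$$\ell^{-1}e^{-\eta|n|}\le e^{-n\chi_j}|A^n(z)v|\le\ell e^{\eta|n|},\qquad\|\Pi_j(f^nz)\|\le\ell e^{\eta|n|}.$$
For every $\eta>0$, almost every point is $(\ell,\eta)$-regular for some $\ell$.

**(R2) Ledrappier–Young theory** [5]. For $l\le q$, the leaf $W^l(z)$ is almost surely an injectively immersed $C^2$ manifold, tangent at $z$ to $E_1\oplus\dots\oplus E_l$. There are measurable partitions $\xi_1,\dots,\xi_q$ with the following properties, where $\xi_0$ is the partition into points.

- $\xi_{l-1}$ refines $\xi_l$, and $f^{-n}\xi_l$ increases to $\xi_0$ as $n\to\infty$.
- The atom $\xi_l(z)$ is relatively compact in $W^l(z)$ and contains a neighborhood of $z$ in it.
- The conditional measures have pointwise dimension $\delta_l$. Consequently $H(\mathcal D_t\mid\xi_l)=\delta_lt+o(t)$.
- $h_l:=H(f^{-1}\xi_l\mid\xi_l)=\sum_{j\le l}\gamma_j\chi_j$, and $h_q=h$.

In particular, there is an almost surely finite $C(z)$ with
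$$|\Pi_j(z)(y-z)|\le C(z)|y-z|^2\qquad(y\in\xi_l(z),\ j>l).\tag{10.2}$$

**(R3) Lyapunov norms** [19]. Split tangent vectors into unstable and center-stable parts. There are measurable norms on the two parts, and a function $\ell_*\ge1$ with $\ell_*\circ f\le2\ell_*$, with the following properties. The maximum of the norms of the two parts of $v$ lies between $|v|$ and $\ell_*(z)|v|$. The derivative multiplies the unstable norm by at least $e^{3\chi_q/4}$, and the center-stable norm by at most $e^{\chi_q/4}$.

**(R4) Mañé's lemma** [20]. If $\psi:\mathcal M\to(0,1)$ has integrable logarithm, there is a countable partition $\mathcal A$ of finite entropy with $\operatorname{diam}\mathcal A(z)\le\psi(z)$ almost everywhere.

We also use two elementary estimates. For any random vector $U\in\mathbb R^D$ and any mesh $\rho$, some translate of the cubic grid satisfies
$$\mathbb P\big(\operatorname{dist}(U,\text{grid boundary})\le b\rho\big)\le C\sqrt b\quad\text{for all }b>0.\tag{10.3}$$
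Indeed, $(\rho/\operatorname{dist})^{1/2}$ has bounded mean under a uniformly random translation.

For any Borel set $Z$ and $0<a\le b$,
$$\int\frac{\mu(Z\cap B_z(b))}{\mu(B_z(a))}\,d\mu(z)\le(Cb/a)^D\mu(Z).\tag{10.4}$$
To prove this, use Fubini's theorem and cover each $B_y(b)$ by $(Cb/a)^D$ sets of diameter at most $a$. On each of them, $1/\mu(B_z(a))$ has integral at most $1$.
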